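# How Many Rollouts Count When a Stochastic LQR Controller Is Learned from Averaged Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several model-free designs of the stochastic linear-quadratic regulator (LQR) run $N$ rollouts of length $K$, average the state-input moments at each time step, and discard everything else. This work asks how accurate any design based on such data can be. We consider plants with $n$ states, $m\le n/4$ inputs, $\|A\|\le1/2$ and $\|B\|\le1$, with identity weights, a fixed discount factor, and standard Gaussian noise and initial state. We first prove a lower bound for behavior policies that consist of a fixed gain and arbitrary probing noise. For $K\ge n$ and each integer $0\le r\le n/16$, the worst-case excess cost over plants with $\|A\|_F^2\ge r$ is at least of order $nm/(K\min\{N,m+r\})$. We then give an algorithm that attains this rate, without knowing $r$, once $K$ exceeds a fixed power of $n+m$. Thus, in the worst case, only about $m+\|A\|_F^2$ rollouts count, whereas storing one lagged moment makes all $N$ count. We also construct controllable single-input plants on which, under bounded open-loop probing shared by the rollouts, an error floor of order $1/K$ persists until $N$ is of order $2^n$.

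## 1. Introduction

The LQR problem is a standard test case for reinforcement learning (RL) with continuous states. When the plant is driven by noise, the Bellman equation involves expectations, and a data-driven method must estimate them. A natural approach is to repeat the experiment many times and to average across the repetitions.

Li, Qin, Zheng, Wang and Kang [1] follow this approach in two designs. Their off-policy policy iteration [1, Algorithm 3] stores the averages of $x_kx_k'$, $x_ku_k'$ and $u_ku_k'$ over $N$ rollouts, and reuses them in every iteration. Their primal-dual method [1, Algorithm 5] also stores a lagged moment, which couples times $k$ and $k+1$. They relate both methods to classical policy iteration when expectations are exact. Averaging before regression is also used by Lai, Xiong and Shu [2]. Xing et al. [3] use it for identification, and prove consistency as $N\to\infty$ under excitation and controllability conditions.

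The statistical theory of LQR mostly concerns learners that see individual trajectories. Upper bounds for certainty equivalence appear in [4,5], and information-theoretic lower bounds in [5–7]. Exponential lower bounds for underactuated plants are given in [8], and gaps between particular model-free and model-based estimators in [9]. These results do not measure the information lost by averaging.

The closest work on that loss concerns finite Markov chains observed through population counts [10,11]. Bernstein and Sheldon [11] recover the transition matrix from the lagged covariance of the counts. They show that the mean squared error of their moment estimates decays inversely with the observation time. Our algorithm borrows their idea of using the fluctuations of an aggregate. For Gaussian linear systems, the relevant aggregate is the Wishart autoregressive process of [12]. To our knowledge, no minimax rate for control from such data was known.

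Two questions therefore remain. How well can any method do with the data stored in [1, Algorithm 3]? Can more rollouts, or better probing noise, make up for the missing lagged moment? Our contributions, for the normalized setting of Section 2, are the following.

1. For $m\le n/4$, integer $r\le n/16$ and $K\ge n$, we prove a lower bound of order $nm/(K\min\{N,m+r\})$ on plants with $\|A\|_F^2\ge r$. It holds for every fixed behavior gain and every probing signal, including adaptive and unbounded ones. If the gain follows a schedule chosen in advance, the bound holds with $m+r+Nm/n$ in place of $m+r$.
2. We show that controllability alone does not remove the obstruction. On a family of controllable single-input plants with bounded common probing and zero behavior gain, the error floor persists for exponentially many rollouts.
3. We attain the fixed-gain lower bound, up to a constant factor, when $K$ exceeds a fixed power of $n+m$. With one lagged moment the rate improves to $nm/(KN)$. The two kinds of data used in [1] therefore differ in value by an unbounded factor.

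Section 2 states the problem and collects the tools. Sections 3 and 4 contain the lower bounds and the algorithm, respectively. Section 5 compares the two kinds of data, and Section 6 concludes.

*Notations:* A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle L,H\rangle=\mathrm{Tr}(L'H)$. The standard basis vectors are $\delta_i$. Mutual information and relative entropy, in nats, are $\mathcal I$ and $\mathrm{KL}$. We set $p=n+m$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Problem Formulation and Preliminaries

We study the plant and cost

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad J(F)=\sum_{k=0}^\infty\gamma^k\,\mathbb E\big(\|x_k\|^2+\|u_k\|^2\big),$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $\gamma\in(0,1)$, and the cost is evaluated under $u_k=Fx_k$.

**Assumption 1.** The vectors $x_0,w_0,w_1,\dots$ are independent and $\mathcal N(0,I_n)$. The unknown plant belongs to $\mathcal P_0$, where

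$$\mathcal P_r=\{(A,B):\ \|A\|\le\tfrac12,\ \|B\|\le1,\ \|A\|_F^2\ge r\}.$$

The optimal gain is $F^*=-\gamma(I+\gamma B'XB)^{-1}B'XA$, where $X\succ0$ solves

$$X=I+\gamma A'XA-\gamma^2A'XB(I+\gamma B'XB)^{-1}B'XA.\tag{1}$$

The normalized excess cost is $\mathcal R(F)=(1-\gamma)(J(F)-J(F^*))$.

**Problem 1 (LQR from Equal-Time Moments).** A *learner* runs a preselected number of rollouts, at most $N$, with independent noises and initial states. In rollout $q$ it applies

$$u_k^q=F_kx_k^q+e_k^q,\qquad k=0,\dots,K.$$

With $v_k^q=[(x_k^q)'\ (u_k^q)']'$, its record at time $k$ consists of

$$G_k=\sum_qv_k^q(v_k^q)'\qquad\text{and}\qquad\sum_qv_k^q.$$

The gains $F_k$ are deterministic and chosen in advance. The probing vectors $e_k^q$ are arbitrary measurable functions of the earlier records and a private random seed. From the records and the seed, the learner must return a gain $\hat F$ with small $\mathbb E\,\mathcal R(\hat F)$.

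A learner has *fixed gain* if $F_k$ does not depend on $k$. Algorithm 3 of [1], run with a behavior gain plus probing noise, is such a learner. So is any other method that uses its data.

**Lemma 1.**

1. On the set $\|A\|\le3/5$, $\|B\|\le2$, we have $\|F^*\|\le3/8$. The first two derivatives of $(A,B)\mapsto F^*$ on this set are bounded by $C$ with respect to Frobenius norms.
2. On $\mathcal P_0$, every $F$ satisfies $\mathcal R(F)\ge\|F-F^*\|_F^2$. If $\|F\|\le3/8$, then $F$ is stabilizing and $\mathcal R(F)\le10\|F-F^*\|_F^2$.

**Proof.** Comparison with the zero gain gives $I\preceq X\preceq(1-\|A\|^2)^{-1}I\preceq\frac{25}{16}I$. With $Y=(\gamma X)^{1/2}B$,

$$F^*=-(I+Y'Y)^{-1}Y'(\gamma X)^{1/2}A,$$

so $\|F^*\|\le\frac12\cdot\frac54\cdot\frac35=\frac38$.

Let $A_c=A+BF^*$. Since $X\succeq I+\gamma A_c'A_c$, we have $\gamma\|A_c\|^2\le9/16$. The linearization of (1) in $X$ is $\Delta\mapsto\Delta-\gamma A_c'\Delta A_c$, whose inverse therefore has norm at most $16/7$. Differentiate (1) and the formula for $F^*$ twice. Apart from this inverse, only products of increments with matrices of bounded spectral norm occur. This proves the first statement.

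If $J(F)$ is finite, completion of squares gives

$$\mathcal R(F)=(1-\gamma)\sum_k\gamma^k\,\mathrm{Tr}\big[(F-F^*)'(I+\gamma B'XB)(F-F^*)\,\mathbb Ex_kx_k'\big].$$

The lower bound follows from $\mathbb Ex_kx_k'\succeq I$. If $\|F\|\le3/8$, then $\|A+BF\|\le7/8$ and $\mathbb Ex_kx_k'\preceq\frac{64}{15}I$. Together with $I+\gamma B'XB\preceq\frac73I$, this gives the upper bound. ∎

We use the following standard facts [13,14]. Mutual information satisfies $\mathcal I(\Theta;\mathcal O)\le\mathbb E\,\mathrm{KL}(P_{\mathcal O|\Theta}\|Q)$ for every reference law $Q$. Suppose that $\Gamma$ is a standard Gaussian matrix independent of a pair $(L,H)$ of random matrices. Joint convexity of relative entropy then gives

$$\mathrm{KL}\big(\mathrm{law}(L+\Gamma)\,\|\,\mathrm{law}(H+\Gamma)\big)\le\tfrac12\mathbb E\|L-H\|_F^2.\tag{2}$$

Finally, let $\Omega$ be a sum of $\nu\ge1$ outer products of independent $\mathcal N(0,\Sigma)$ vectors. For every $s>0$,

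$$\mathbb E\|\Omega^{1/2}-\sqrt{\nu s}\,I\|_F^2\le\frac{\mathbb E\|\Omega-\nu sI\|_F^2}{\nu s}=\frac{(\mathrm{Tr}\,\Sigma)^2+\mathrm{Tr}\,\Sigma^2+\nu\|\Sigma-sI\|_F^2}{s}.\tag{3}$$

The next lemma converts information into estimation error by the usual variational argument; compare [15].

**Lemma 2.** Let $m\le d$, and let $\Theta$ be uniform on $\{\Theta\in\mathbb R^{m\times d}:\Theta\Theta'=I\}$. Every estimator based on an observation $\mathcal O$ satisfies

$$\mathbb E\|\hat\Theta-\Theta\|_F^2\ge m-6\,\mathcal I(\Theta;\mathcal O)/d.$$

**Proof.** A standard Gaussian $m\times d$ matrix factors as $\Gamma=(\Gamma\Gamma')^{1/2}\Theta$ with independent factors. By symmetry, $\mathbb E(\Gamma\Gamma')^{1/2}=\kappa I$ for some $\kappa>0$.

A uniformly chosen eigenvalue $\lambda$ of $\Gamma\Gamma'$ has $\mathbb E\sqrt\lambda=\kappa$, $\mathbb E\lambda=d$ and $\mathbb E\lambda^2=d(d+m+1)$. Hölder's inequality gives $\kappa^2\ge(\mathbb E\lambda)^3/\mathbb E\lambda^2\ge d/3$. Since $\mathbb E[\Gamma|\Theta]=\kappa\Theta$, Jensen's inequality gives

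$$\log\mathbb Ee^{\langle L,\Theta\rangle}\le\|L\|_F^2/(2\kappa^2).$$

Put $\bar\Theta=\mathbb E[\Theta|\mathcal O]$. The Donsker–Varadhan inequality with test function $\kappa^2\langle\bar\Theta,\cdot\rangle$ yields

$$\kappa^2\|\bar\Theta\|_F^2\le\mathrm{KL}(P_{\Theta|\mathcal O}\|P_\Theta)+\tfrac12\kappa^2\|\bar\Theta\|_F^2.$$

Hence $\mathbb E\|\bar\Theta\|_F^2\le6\mathcal I/d$. The smallest mean squared error is $m-\mathbb E\|\bar\Theta\|_F^2$. ∎

## 3. Information-Based Lower Bounds

In this section we construct plants on which every learner for Problem 1 is inaccurate. Both bounds are non-increasing in $N$, so in the proofs we may assume that exactly $N$ rollouts are used.

### 3.1 Arbitrary Probing Noise

**Theorem 1.** Let $1\le m\le n/4$ and $K\ge n$, and let $r$ be an integer with $0\le r\le n/16$. Under Assumption 1, every learner satisfies

$$\sup_{(A,B)\in\mathcal P_r}\mathbb E\,\mathcal R(\hat F)\ge\frac{\gamma^2}{576}\cdot\frac{nm}{KN_e},$$

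where $N_e=\min\{N,\,m+r\}$ for a fixed-gain learner and $N_e=\min\{N,\,m+r+Nm/n\}$ in general.

**Proof.** The problem is invariant under orthogonal changes of state coordinates. In the fixed-gain case we may thus assume that only the first $m$ columns of the gain are nonzero.

*Step 1: the plants.* Put $d=n-m-4r\ge n/2$ and $\beta^2=d/(36KN_e)\le1/36$. Split the state as $(y,z,t)\in\mathbb R^m\times\mathbb R^d\times\mathbb R^{4r}$. With $\Theta$ distributed as in Lemma 2, let

$$A=\begin{bmatrix}0&\beta\Theta&0\\0&0&0\\0&0&\frac12I\end{bmatrix},\qquad B=\begin{bmatrix}I\\0\\0\end{bmatrix}.$$

These plants belong to $\mathcal P_r$. Since $AB=0$, equation (1) gives $XB=B$, and so

$$F^*=-\frac{\gamma\beta}{1+\gamma}\,[\,0\ \ \Theta\ \ 0\,].\tag{4}$$

We claim that the information $\mathcal I$ which the records and the seed carry about $\Theta$ satisfies

$$\mathcal I\le3\beta^2KmN_e=md/12.\tag{5}$$

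Collect the rollouts as the $N$ columns of matrices $Y_k,Z_k,T_k,U_k,E_k$. The only transition that involves $\Theta$ is

$$Y_{k+1}=U_k+\beta\Theta Z_k+\Gamma_k,$$

where $\Gamma_k$ is fresh standard Gaussian noise. Revealing all states and taking $\beta=0$ as the reference gives $\mathcal I\le\beta^2KmN/2$. This proves (5) if $N\le4(m+r)$ or $N_e=N$. From now on, assume that neither holds.

*Step 2: a more informative observation.* Let $P_k$ be the orthogonal projector of $\mathbb R^d$ onto the row space of the $z$-block of $F_k$. Its rank is at most $m$, and it is zero in the fixed-gain case.

Let $\Pi_k$ be the orthogonal projector of $\mathbb R^N$ onto the span of the all-ones vector and the rows of $Y_k$, $T_k$, $E_k$ and $P_kZ_k$. Its rank is at most $3m+4r+1$, so $\nu_k=\dim\ker\Pi_k\ge m$. Define

$$\tilde Z_k=Z_k(I-\Pi_k),\qquad\Omega_k=\tilde Z_k\tilde Z_k',$$

and reveal

$$\mathcal O_k=(Y_k,\,T_k,\,E_k,\,P_kZ_k,\,Z_k\Pi_k,\,\Omega_k).$$

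This determines $U_k$, whose rows lie in the range of $\Pi_k$. It also determines $Z_kZ_k'=Z_k\Pi_kZ_k'+\Omega_k$, and the products of $Z_k$ with $Y_k'$, $T_k'$, $U_k'$ and the all-ones vector. Hence it determines the record at time $k$. It is therefore enough to bound the information in the seed and $\mathcal O_0,\dots,\mathcal O_K$.

*Step 3: the hidden part.* The matrix $Z_k$ is standard Gaussian. It is independent of $\Theta$, the seed, the earlier observations and $(Y_k,T_k,E_k)$. Condition on these variables and on $P_kZ_k$, which fixes $\Pi_k$. Then

$$(I-P_k)Z_k\Pi_k\qquad\text{and}\qquad\tilde Z_k=(I-P_k)Z_k(I-\Pi_k)$$

are independent centered Gaussian matrices.

The law of $\tilde Z_k$ is invariant under right multiplication by orthogonal maps of $\ker\Pi_k$. This remains true after conditioning on $\Omega_k$. Consequently, given $\Theta$ and everything revealed up to time $k$, the matrix $\Theta\tilde Z_k$ has the law of

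$$(\Theta\Omega_k\Theta')^{1/2}\Phi_k,$$

where $\Phi_k$ is uniform among $m\times N$ matrices with orthonormal rows in $\ker\Pi_k$.

*Step 4: the reference law.* Replace the conditional law of $Y_{k+1}$ by that of $U_k+\beta\sqrt{\nu_k}\,\Phi_k+\Gamma_k$, and keep all other conditional laws. The resulting process does not depend on $\Theta$.

Apply the chain rule and (2), using the same $\Phi_k$ for both laws. The rows of $Z_k\Pi_k$ are orthogonal to those of $\Phi_k$, so

$$\mathcal I\le\frac{\beta^2}2\sum_{k=0}^{K-1}\mathbb E\Big[\|\Theta Z_k\Pi_k\|_F^2+\|(\Theta\Omega_k\Theta')^{1/2}-\sqrt{\nu_k}\,I\|_F^2\Big].\tag{6}$$

Fix $\Theta$. Since $Z_k\Pi_k=P_kZ_k+(I-P_k)Z_k\Pi_k$, the first term has expectation at most

$$N\|\Theta P_k\|_F^2+m(3m+4r+1).$$

For the second term, apply (3) conditionally on $\Pi_k$, with $s=1$ and $\Sigma=I-\Theta P_k\Theta'$. This gives the bound $m(m+1)+N\|\Theta P_k\|_F^2$.

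Finally, $\mathbb E\|\Theta P_k\|_F^2=m\,\mathrm{rank}(P_k)/d$. This is zero for a fixed gain and at most $2m^2/n$ in general. Each summand in (6) is therefore at most $6mN_e$, which proves (5).

By Lemma 2, every estimator of $\Theta$ has mean squared error at least $m/2$. Lemma 1 and (4) now show that the risk, averaged over $\Theta$, is at least

$$\frac{\gamma^2\beta^2}{4}\cdot\frac m2=\frac{\gamma^2md}{288KN_e}\ge\frac{\gamma^2nm}{576KN_e}.\qquad∎$$

The proof explains the number $m+r$. Each row of $T_k$ assigns weights to the rollouts, and the record contains the corresponding weighted sum of their states. These weights are correlated from one step to the next, so that sum can be followed through time. Each input channel can serve the same purpose. The other combinations of rollouts enter only through a Gram matrix, whose contribution to (6) does not grow with $N$ when the gain is fixed.

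### 3.2 Controllable Plants

The plants above are stabilizable, as assumed in [1], but they are not controllable. We next show that controllability need not help until $N$ is exponentially large.

**Theorem 2.** Let $m=1$, $n\ge8$, $K\ge1$ and $\bar e>0$. Consider any learner with $F_k=0$ whose probing is common to all rollouts, $e_k^q=e_k$, and satisfies $|e_k|\le\bar e$. Under Assumption 1, there is a plant in $\mathcal P_0$ such that

$$\min_{\lambda\in\mathbb C}\sigma_{\min}[\,A-\lambda I\ \ B\,]\ge\frac1{3n}\qquad\text{and}\qquad\mathbb E\,\mathcal R(\hat F)\ge\frac{10^{-4}\,\gamma^2}{K\,(1+N\bar e^{\,2}2^{-n})}.$$

**Proof.** *Step 1: the plants.* Let $B=\delta_1$ and $A_0\delta_i=\frac12\delta_{i+1}$, with indices taken cyclically. For a complex unit row vector $y$, put $\rho_i=\frac12y_{i+1}-\lambda y_i$ and

$$\varepsilon^2=\|y[A_0-\lambda I\ \ B]\|^2=|y_1|^2+\sum_i|\rho_i|^2.$$

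If $|\lambda|\le1/2$, then $|y_{i+1}|\le|y_i|+2|\rho_i|$. Otherwise $|y_i|\le|y_{i+1}|+2|\rho_i|$. Going around the cycle from $y_1$ in the appropriate direction gives $|y_i|\le\sqrt{1+4n}\,\varepsilon$ for all $i$. Hence $\varepsilon\ge1/(3n)$.

The Riccati iteration for $(A_0,B)$ preserves diagonal matrices, so $X$ is diagonal. The optimal gain is therefore $-f\delta_n'$, where

$$f=\frac{\gamma X_{11}}{2(1+\gamma X_{11})}\ge\frac\gamma4.$$

Put $h=\lfloor n/2\rfloor$ and $d=n-h-1\ge3n/8$. Let $\xi$ be a uniform unit vector in $\mathrm{span}(\delta_{h+1},\dots,\delta_{n-1})$. Let $O_\xi$ be the plane rotation that sends $\delta_n$ to $\cos\theta\,\delta_n+\sin\theta\,\xi$, where

$$\theta^2=\frac1{256K(1+N\bar e^{\,2}2^{-n})}.$$

Define $A_\xi=O_\xi A_0O_\xi'$. Since $O_\xi B=B$, this plant has the same controllability margin, and its optimal gain is

$$F^*=-f(\cos\theta\,\delta_n+\sin\theta\,\xi)'.$$

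The difference $\Delta=A_\xi-A_0$ satisfies

$$\|\Delta\|_F^2\le\|O_\xi-I\|_F^2\le2\theta^2,\qquad\Delta A_\xi^jB=0\quad(0\le j\le h-2).\tag{7}$$

*Step 2: the observation.* Apply an orthogonal transformation to the rollout index that isolates $\mu_k=N^{-1/2}\sum_qx_k^q$. The other $\nu=N-1$ columns form a matrix $\Xi_k$, and

$$\mu_{k+1}=A_\xi\mu_k+\sqrt NBe_k+\zeta_k,\qquad\Xi_{k+1}=A_\xi\Xi_k+\Gamma_k,$$

with independent standard Gaussian noises. The records are determined by the seed and the pairs $(\mu_k,\Omega_k)$, where $\Omega_k=\Xi_k\Xi_k'$.

Given the past, $\mu_{k+1}$ and $\Omega_{k+1}$ are independent. By rotational invariance, the conditional law of $\Omega_{k+1}$ depends only on $A_\xi\Omega_kA_\xi'$. The columns of $\Xi_k$ and the noise-driven part of $\mu_k$ have law $\mathcal N(0,s_kI)$, with $s_k\le4/3$. We take the process generated by $A_0$ as the reference.

*Step 3: the information.* By (7), the image under $\Delta$ of the input-driven part of $\mu_k$ has norm at most $\|\Delta\|\sqrt N\bar e\,2^{2-h}$. One transition of $\mu_k$ therefore contributes

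$$\tfrac12\mathbb E\|\Delta\mu_k\|^2\le\|\Delta\|_F^2\big(\tfrac43+32N\bar e^{\,2}2^{-n}\big).$$

Suppose that $\nu\ge n$. For $A\in\{A_\xi,A_0\}$ the matrix $2A$ is orthogonal. We can thus generate $\Omega_{k+1}$ as the Gram matrix of $[\,2A\Omega_k^{1/2}A'\ \ 0\,]+\Gamma_k$.

Write $\Upsilon=\Omega_k^{1/2}-\sqrt{\nu s_k}\,I$. Rotational invariance makes $\mathbb E\Upsilon^2$ a multiple of $I$, so (3) gives $\mathbb E\Upsilon^2\preceq s_k(n+1)I$. By (2) and data processing, one transition of $\Omega_k$ contributes at most

$$2\,\mathbb E\|A_\xi\Upsilon A_\xi'-A_0\Upsilon A_0'\|_F^2\le2\,\mathbb E\|\Delta\Upsilon\|_F^2\le\tfrac83(n+1)\|\Delta\|_F^2.$$

If $\nu<n$, we reveal $\Xi_k$ itself. Its contribution $\frac12\nu s_k\|\Delta\|_F^2$ obeys the same bound.

Summing over $k$ and using $n\ge8$, we obtain

$$\mathcal I\le8Kn\theta^2(1+N\bar e^{\,2}2^{-n})=n/32\le d/12.$$

By Lemmas 1 and 2, the risk averaged over $\xi$ is at least $\frac12f^2\sin^2\theta$. Since $\sin^2\theta\ge0.99\,\theta^2$, the theorem follows. ∎

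## 4. Fluctuation-Based Method

We now attain the fixed-gain bound of Theorem 1. The method uses the correlation between the sampling errors of $G_k$ and $G_{k+1}$.

### 4.1 Problem Reformulation

Take $F_k=0$. Independently in each rollout, apply the probing noise

$$e_0\sim\mathcal N(0,I),\qquad e_{k+1}=\tfrac12e_k+\eta_k,\tag{8}$$

with independent $\eta_k\sim\mathcal N(0,I)$. Then $v_k$ is an autoregression with standard Gaussian innovations and transition matrix

$$M=\begin{bmatrix}A&B\\0&\frac12I\end{bmatrix},\qquad\|M^k\|\le(1+2k)2^{-k},\qquad\sum_{k\ge0}\|M^k\|\le6.$$

Let $\Sigma_k=\mathbb Ev_kv_k'$, $S=\lim_k\Sigma_k$ and $W=MS$. It follows that

$$I\preceq\Sigma_k\preceq S\preceq36I,\qquad\sum_k\|\Sigma_k-S\|\le C,\qquad\|W\|_F^2\ge\|M\|_F^2\ge\|A\|_F^2+\frac m4.\tag{9}$$

The lagged moment $W$ is not recorded. However, for $p\times p$ matrices define

$$\mathcal T_W(H)=\langle H,W\rangle W+WH'W,$$

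and put $D_k=G_k-N\Sigma_k$. The Gaussian fourth-moment formula gives

$$\mathbb E[D_{k+1}HD_k]=N\,\mathcal T_{M\Sigma_k}(H).\tag{10}$$

The map $\mathcal T_W$ determines $W$ explicitly. Write $\delta=\delta_p$. By (8), $\delta'W\delta=2/3$. Thus $Y=\mathcal T_W(\delta\delta')$ satisfies $Y\delta=\frac43W\delta$ and $\delta'Y=\frac43\delta'W$, and hence

$$W=\tfrac32Y-\tfrac{27}{32}Y\delta\delta'Y.\tag{11}$$

We use (11) for a first estimate and refine it by one Newton step, a classical device in statistics [16, Section 5.7]. Direct expansion gives

$$\mathcal T_{H+\Delta}(H)=\mathcal T_H(H)+\mathcal A_H(\Delta)+\mathcal T_\Delta(H),\tag{12}$$

where

$$\mathcal A_H(\Delta)=\|H\|_F^2\Delta+\langle H,\Delta\rangle H+\Delta H'H+HH'\Delta.$$

The operator $\mathcal A_H$ is self-adjoint, and all its eigenvalues are at least $\|H\|_F^2$.

### 4.2 The Algorithm

We first define a map $\phi(\hat W,\hat S)$ for symmetric $\hat S$. Suppose that $\hat S\succeq I/2$ and that the first $n$ rows $[\hat A\ \hat B]$ of $\hat W\hat S^{-1}$ satisfy $\|\hat A\|\le3/5$ and $\|\hat B\|\le2$. Then $\phi$ is the optimal gain of $(\hat A,\hat B)$. Otherwise $\phi=0$.

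> **Algorithm 1: Fluctuation-Based LQR Design**
>
> **Phase 1 (Experiment).** Replace $N$ by $\min\{N,p\}$. Apply (8) and record $G_0,\dots,G_K$.
>
> **Phase 2 (Estimation).**
>
> 1. Form $\hat S=\frac1{NK}\sum_{k<K}G_k$ and the map
> $$\hat{\mathcal T}(H)=\frac1{NK}\sum_{k<K}(G_{k+1}-N\hat S)\,H\,(G_k-N\hat S).$$
> 2. Obtain $W_0$ from (11) with $Y=\hat{\mathcal T}(\delta\delta')$, and reset its $(p,p)$ entry to $2/3$.
> 3. Set $\hat W=W_0+\mathcal A_{W_0}^{-1}\big(\hat{\mathcal T}(W_0)-\mathcal T_{W_0}(W_0)\big)$.
> 4. Return $\hat F=\phi(\hat W,\hat S)$.

**Theorem 3.** There are absolute constants $C$ and $c\ge4$ with the following property. Under Assumption 1, for all $N\ge1$ and $K\ge(n+m)^c$, Algorithm 1 always returns a stabilizing gain, and

$$\mathbb E\,\mathcal R(\hat F)\le C\,\frac{nm}{K\min\{N,\ m+\|A\|_F^2\}}.$$

### 4.3 Analysis of Algorithm 1

The proof rests on two lemmas. Define the auxiliary quantities

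$$\tilde{\mathcal T}(H)=\frac1{NK}\sum_{k<K}D_{k+1}HD_k,\qquad\check W=\frac1{NK}\sum_{k<K}\sum_qv_{k+1}^q(v_k^q)'.$$

The second one will be needed in Section 5.

**Lemma 3.** For any number $N$ of rollouts driven by (8), and any deterministic $L$ and $H$,

$$\mathrm{Var}\langle L,\hat S\rangle+\mathrm{Var}\langle L,\check W\rangle\le\frac{C\|L\|_F^2}{KN},$$

$$\mathrm{Var}\langle L,\tilde{\mathcal T}(H)\rangle\le\frac CK\|L\|_F^2\|H\|_F^2\Big(1+\frac{\|M\|_F^2}N\Big).$$

The proof is in Appendix A.

**Lemma 4.** Let $I\preceq\Sigma\preceq36I$ and $z_0=(M\Sigma,\Sigma)$. There is a linear map $\mathcal L$, of norm at most $C$ with respect to Frobenius norms, such that every pair $z$ satisfies

$$\|\phi(z)-F^*-\mathcal L(z-z_0)\|_F\le C\sqrt m\,\|z-z_0\|_F^2.$$

**Proof.** We have $\|M\|\le3/2$ and

$$\hat W\hat S^{-1}-M=\big[(\hat W-M\Sigma)-M(\hat S-\Sigma)\big]\hat S^{-1}.$$

The tests in the definition of $\phi$ therefore pass on the ball of radius $1/100$ about $z_0$. On this ball, Lemma 1 and Taylor's theorem give the claim, with $\mathcal L$ the derivative of $\phi$ at $z_0$. Outside the ball, the claim follows from $\|\phi\|_F\le\sqrt m$ and $\|\mathcal L\|\le C$. ∎

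**Proof of Theorem 3.** Stability follows from Lemma 1. Since $m+\|A\|_F^2\le p$, replacing $N$ by $\min\{N,p\}$ does not change the claimed bound. We thus assume $N\le p$.

Call a random array $O_*(K^{-a})$ if, for every $j\ge2$, its Frobenius norm has $L^j$ norm at most $C_jp^bK^{-a}$. Here $b$ is an absolute constant and $C_j$ depends only on $j$. Linear maps on matrices are regarded as $p^2\times p^2$ arrays. By Hölder's inequality, the exponents $a$ add under multiplication.

A polynomial $g$ of degree at most four in Gaussian variables satisfies $\|g\|_{L^j}\le(j-1)^2\|g\|_{L^2}$ [17, Chapter 5]. Put $\mathcal Z=\tilde{\mathcal T}-\mathbb E\tilde{\mathcal T}$. Lemma 3 and (9) then give

$$\mathcal Z=O_*(K^{-1/2}),\qquad\hat S-\mathbb E\hat S=O_*(K^{-1/2}),\qquad\mathbb E\hat S-S=O_*(K^{-1}).$$

*Step 1: centering.* Insert

$$G_k-N\hat S=D_k+N(\Sigma_k-S)-N(\hat S-S)$$

into the definition of $\hat{\mathcal T}$. Terms that contain a factor $\Sigma_k-S$ are $O_*(K^{-1})$ by (9). The other terms of $\hat{\mathcal T}-\tilde{\mathcal T}$ multiply $\hat S-S$ by itself or by a time average of the $D_k$. Both factors are $O_*(K^{-1/2})$, so these terms are also $O_*(K^{-1})$.

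By (9) and (10), $\mathbb E\tilde{\mathcal T}-\mathcal T_W=O_*(K^{-1})$. Hence

$$\hat{\mathcal T}=\mathcal T_W+\mathcal Z+O_*(K^{-1}).\tag{13}$$

*Step 2: the Newton step.* Equations (11) and (13) give $W_0-W=O_*(K^{-1/2})$, since resetting an entry to its true value cannot increase the error. The reset also ensures $\|\mathcal A_{W_0}^{-1}\|\le9/4$, and the same bound holds for $\mathcal A_W^{-1}$. The resolvent identity then gives $\mathcal A_{W_0}^{-1}-\mathcal A_W^{-1}=O_*(K^{-1/2})$.

Apply (12) with $H=W_0$ and $\Delta=W-W_0$. This yields

$$\hat W-W=\mathcal A_{W_0}^{-1}\big[(\hat{\mathcal T}-\mathcal T_W)(W_0)+\mathcal T_\Delta(W_0)\big]=\mathcal A_W^{-1}\mathcal Z(W)+O_*(K^{-1}).$$

The leading term is centered. Since $\|\mathcal A_W^{-1}\|\le\|W\|_F^{-2}$, Lemma 3 and (9) give

$$\mathrm{Var}\langle L,\mathcal A_W^{-1}\mathcal Z(W)\rangle\le\frac{C\|L\|_F^2}{K\|W\|_F^2}\Big(1+\frac{\|M\|_F^2}N\Big)\le C\tau\|L\|_F^2,$$

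where $\tau=1/(K\min\{N,m+\|A\|_F^2\})$. The same variance bound holds for $\hat S$.

*Step 3: the gain.* Lemma 4 with $\Sigma=S$ gives

$$\hat F-F^*=\mathcal L\big(\mathcal A_W^{-1}\mathcal Z(W),\ \hat S-\mathbb E\hat S\big)+O_*(K^{-1}).$$

Each of the $nm$ entries of the first term is centered and has variance at most $C\tau$. Therefore

$$\mathbb E\|\hat F-F^*\|_F^2\le Cnm\,\tau+Cp^{2b}/K^2$$

for an absolute constant $b$. Since $\tau\ge1/(Kp)$, the last term is absorbed when $K\ge p^{2b+1}$. Lemma 1 completes the proof. ∎

## 5. Gap Between Equal-Time and Lagged Moments

The previous two sections determine the best rate for equal-time moments under a fixed gain. We now compare it with the rate available from a lagged moment, the kind of statistic accumulated in [1, Algorithm 5].

**Theorem 4.** Let Assumption 1 hold. Let $1\le m\le n/4$, let $0\le r\le n/16$ be an integer, and let $K\ge(n+m)^c$. For every $N\ge1$,

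$$\frac{\gamma^2}{576}\cdot\frac{nm}{K\min\{N,m+r\}}\ \le\ \inf\ \sup_{\mathcal P_r}\ \mathbb E\,\mathcal R(\hat F)\ \le\ C\,\frac{nm}{K\min\{N,m+r\}},$$

where the infimum is over fixed-gain learners. If all $N$ rollouts are driven by (8) and the single matrix $\check W$ is also stored, then

$$\sup_{\mathcal P_0}\ \mathbb E\,\mathcal R\big(\phi(\check W,\hat S)\big)\le C\,\frac{nm}{KN}.$$

**Proof.** The first statement combines Theorems 1 and 3. For the second, the pair $z=(\check W,\hat S)$ has mean $z_0=(M\bar\Sigma,\bar\Sigma)$, where $\bar\Sigma=K^{-1}\sum_{k<K}\Sigma_k$. Lemma 3 and the moment inequality for Gaussian polynomials give $\mathbb E\|z-z_0\|_F^4\le Cp^4/(KN)^2$. By Lemmas 1, 3 and 4, the risk is at most

$$C\frac{nm}{KN}+C\frac{mp^4}{(KN)^2}.$$

The last term is absorbed because $K\ge p^4$. ∎

These results do not contradict the convergence theorem for the off-policy iteration in [1], which concerns exact expectations. They show that its data collection phase limits the accuracy of every possible second phase.

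**Example 1.** The sinusoidal probing signal used in [1, Section 6] has magnitude below $4$. Apply it with zero behavior gain to single-input plants with $n=100$ states. By Theorem 2, for every $N\le2^{96}$, any method that uses the equal-time moments has expected excess cost at least $\gamma^2/(2\cdot10^4K)$ on some controllable plant. For $K\ge101^c$, Algorithm 1 reaches order $1/K$ on the same family of plants with $101$ rollouts.

## 6. Conclusion

For normalized stable plants with standard Gaussian noise and initial state, and in the parameter range of Theorem 4, we have determined the minimax rate for learning the LQR gain from equal-time moments under a fixed behavior gain. The number of useful rollouts saturates at order $m+\|A\|_F^2$, and storing one lagged moment removes the saturation.

The lower bounds do not cover learners that choose the initial states, adapt the gain to the data, or use dynamic or nonlinear feedback. We have not shown that the bound for scheduled gains is tight, and we have not optimized the exponent $c$.

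## Appendix A. Proof of Lemma 3

Each rollout is the convolution of a standard Gaussian sequence with $(M^k)_{k\ge0}$, which is a linear map of norm at most $6$. The Gaussian Poincaré inequality [18, Theorem 3.20] therefore gives, for every polynomial $g$ of the rollouts,

$$\mathrm{Var}\,g\le36\sum_{k,q}\mathbb E\|\nabla_{v_k^q}g\|^2.\tag{14}$$

For $\langle L,\hat S\rangle$ and $\langle L,\check W\rangle$, each gradient is $(NK)^{-1}$ times a sum of at most two vectors of the form $Lv_j^q$ or $L'v_j^q$. Each such vector has mean square at most $36\|L\|_F^2$. Summing over the $(K+1)N$ gradients proves the first bound.

For $g=\langle L,\tilde{\mathcal T}(H)\rangle$,

$$NK\,\nabla_{v_k^q}g=\big(L'D_{k+1}H+H'D_{k+1}L+HD_{k-1}L'+LD_{k-1}H'\big)v_k^q,$$

where terms with out-of-range indices are omitted. By (14), it suffices to prove that

$$\mathbb E\|L_1D_jL_2v_k^q\|^2\le C\|L_1\|_F^2\|L_2\|_F^2\,(N+\|M\|_F^2)\tag{15}$$

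for $j=k\pm1$ and deterministic $L_1,L_2$.

Put $a=v_j^q$ and $b=v_k^q$, and write

$$D_j=D_j^{(q)}-\Sigma_j+aa'.$$

Here $D_j^{(q)}$ is the centered sum over the other rollouts, so it is independent of $(a,b)$. We bound the three contributions separately.

For a fixed vector $y$, independence of the rollouts and the Gaussian fourth-moment formula give

$$\mathbb E\|L_1D_j^{(q)}y\|^2\le(N-1)\,\mathbb E\big[\|L_1a\|^2(a'y)^2\big]\le CN\|L_1\|_F^2\|y\|^2.$$

Taking $y=L_2b$ bounds the first contribution by $CN\|L_1\|_F^2\|L_2\|_F^2$. By (9), the contribution of $\Sigma_j$ is at most $C\|L_1\|_F^2\|L_2\|_F^2$.

For the last contribution, the Cauchy–Schwarz inequality and the moment inequality for Gaussian polynomials give

$$\mathbb E\big[\|L_1a\|^2(a'L_2b)^2\big]\le C\|L_1\|_F^2\,\mathbb E(a'L_2b)^2.$$

By (14), $\mathrm{Var}(a'L_2b)\le C\|L_2\|_F^2$. Moreover, $\mathbb Eab'$ equals $M\Sigma_k$ or $\Sigma_{k-1}M'$, so

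$$|\mathbb E\,a'L_2b|\le36\|M\|_F\|L_2\|_F.$$

The last contribution is thus at most $C\|L_1\|_F^2\|L_2\|_F^2(1+\|M\|_F^2)$. This proves (15). ∎
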